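\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathop{\mathrm{Tr}}}

\title{Streaming PCA with Few Bits:\\ Optimal Sample Complexity at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
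We study one-pass recovery of a $k$-dimensional spike from $p$-dimensional samples in the spiked covariance model. Mitliagkas, Caramanis and Jain showed that, at a fixed signal-to-noise ratio, $O(kp)$ real numbers of memory and about $k^2p\,\epsilon^{-2}\log(p/k\epsilon)$ samples give error $\epsilon$. Later work reduced the number of samples. The answer itself, however, occupies only about $kp\log(1/\epsilon)$ \emph{bits}. We determine the optimal sample complexity, up to constant factors, for every budget of $s$ bits from this minimum up to $kp$ words of logarithmic length. It is
\[
\Theta\left(p\Big(\log\frac pk+\frac1{\epsilon^2}\Big)\cdot\frac{kp\log(p/k\epsilon)}{s}\right)
\]
for every rank up to a constant fraction of $p$. A quantized block power method attains this rate. The main step is a lower bound for all one-pass algorithms: capturing even a constant fraction of the spike from $n$ samples requires $ns=\Omega(kp^2\log^2(p/k))$. In particular, finding one component with $O(p)$ bits takes $\Theta(p\log^2p)$ samples.
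\end{abstract}

\section{Introduction}

Principal component analysis (PCA) in high dimension is limited both by the number of samples and by the memory available to process them. In the spiked covariance model, batch PCA needs $O(p/\epsilon^2)$ samples to recover the spike to accuracy $\epsilon$, but it stores a $p\times p$ matrix. Mitliagkas, Caramanis and Jain \cite{mcj} proved that a block power method recovers a rank-$k$ spike while storing $O(kp)$ real numbers. For fixed noise level and signal strength, their main theorem uses $O(k^2p\,\epsilon^{-2}\log(p/k\epsilon))$ samples, up to a doubly logarithmic factor.

Storage of $kp$ numbers is usually called optimal, since the output has that size. Counting bits gives a different picture. A subspace can be described to constant accuracy with $O(1)$ bits per entry. An iterative method adds many tiny updates to each entry, and uses about $\log(p/k)$ bits per entry to register them. This raises two questions. Can the memory be reduced to the true size of the output? If so, how many more samples are needed?

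We answer both questions up to constant factors. Let $s$ be any number of bits between the output size $kp\log(1/\epsilon)$ and the full-precision size $kp\log(p/k\epsilon)$. At noise level $\sigma$, the optimal number of samples $n$ satisfies
\begin{equation}\label{eq:main}
n\cdot s\;\asymp\;\sigma^4\,kp^2\,\log\frac{p}{k\epsilon}\,\Big(\log\frac pk+\frac1{\epsilon^2}\Big).
\end{equation}
At full precision, this removes the factor $k^2$ from the bound of \cite{mcj} and turns the product of $\epsilon^{-2}$ and the logarithm into a sum. When $k^2/\epsilon^2\ge\log p$, it meets the sample bound of \cite{mcj} with memory proportional to the output size. When $k$ and $\epsilon$ are fixed, it shows that no algorithm can do so.

Our main technical contribution is the term $kp^2\log^2(p/k)$ in the lower bound. This is the cost of \emph{finding} the spike, as opposed to refining a good estimate. It says that three costs multiply: the $k$ directions, the $\log(p/k)$ doublings that each direction needs, and the $\log(p/k)$ bits per entry that a doubling needs.

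Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} defines the model. Sections~\ref{sec:one} and~\ref{sec:k} state the results for rank one and rank $k$ and analyze the algorithm. Section~\ref{sec:lower} gives the lower bounds. The remaining proofs are in the appendix.

\section{Related Work}\label{sec:related}

The first line of work sharpens the sample complexity of \cite{mcj} for algorithms that store real numbers. Hardt and Price \cite{hp} analyze the power method under general noise and use extra columns to improve the initialization; our convergence argument follows theirs. Oja's algorithm has near-optimal guarantees for one component \cite{jain} and for several \cite{al,hnw}. Dey \cite{dey} locates the exact threshold of rank-one Oja on the scale $p\log p$ (see also \cite{bgj}). These results concern particular iterations and do not count bits.

Dasgupta, Kumar, Pandey and Sarkar \cite{dkps} study Oja's algorithm for one component under stochastic rounding and batching, two devices that we also use. Their lower bound concerns the resolution of the quantizer needed for a given accuracy. It is not a trade-off between samples and total memory.

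Memory lower bounds are known for tensor PCA \cite{dh}, sparse PCA \cite{ghps} and non-Gaussian component analysis \cite{pensia}. They establish polynomial gaps for those problems, and do not resolve the logarithmic factors at issue here. Simchowitz, El Alaoui and Recht \cite{ser} prove that PCA needs $\Omega(k\log p)$ matrix--vector queries. We borrow from them the idea of measuring progress by a determinant. Their bound does not apply to streaming algorithms, which may process a sample in any way they like.

Closest to our work are lower bounds on the length of a counter. Braverman, Garg and Woodruff \cite{bgw} show that computing the majority of $n$ coin flips takes $\Omega(\log n)$ bits, with a direct sum theorem. The reason is that the state must carry information about every time scale of its past. Lemma~\ref{lem:window} is a version of this idea. Wu, Wang and Deng \cite{wwd} show that for mean estimation in dimension $p$, a budget of $s$ bits multiplies the sample size by about $1+\log p/(1+s/p)$. The $\epsilon^{-2}$ term of \eqref{eq:main} is the PCA counterpart of their result, and we prove it by the Fisher information method of \cite{bho}. Such a local argument gives only $ns=\Omega(kp^2\log(p/k))$ at constant accuracy, because it does not see the cost of the search. To our knowledge, the second logarithm, and with it the tight trade-off \eqref{eq:main}, is new even for $k=1$.

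\section{Problem Formulation and Notation}\label{sec:form}

As in \cite{mcj}, the samples are
\begin{equation}\label{eq:model}
\bx_t=A\bz_t+\bw_t,\qquad \bz_t\sim\mathcal N(0,I_k),\quad \bw_t\sim\mathcal N(0,\sigma^2I_p),
\end{equation}
with all $\bz_t,\bw_t$ independent. The singular values of $A\in\R^{p\times k}$ lie in $[\lambda,1]$. Write $AA^\top=U\Lambda^2U^\top$, where $U\in\R^{p\times k}$ has orthonormal columns. The error of an orthonormal $\hat U\in\R^{p\times k}$ is $\dist(U,\hat U)=\|U_\perp^\top\hat U\|$, where $U_\perp$ is an orthonormal basis of the complement of $U$. This is a metric on subspaces.

An \emph{$s$-bit algorithm} has states $M_t\in\{0,1\}^s$, updates $M_t=f_t(M_{t-1},\bx_t)$, and computes $\hat U$ from $M_n$. As is standard, we charge for everything kept from one sample to the next, and not for the computation inside an update. The maps may be randomized and may depend on $p,k,\sigma,\lambda,\epsilon$. Our algorithm uses only fresh coins. Our lower bounds allow arbitrary measurable maps and a free random tape shared by all steps. Let $n^*(s)$ be the least $n$ for which some $s$-bit algorithm achieves $\dist(U,\hat U)\le\epsilon$ with probability at least $0.99$, for every such $A$.

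We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\ip\cdot\cdot$ for the Frobenius norm and inner product, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The standard Gaussian law in any dimension is $\gamma$. Set
\[
\rho=\frac pk,\qquad \kappa=\frac{1+\sigma^2}{\lambda^2},\qquad b=\Big\lceil\log_2\frac{2\kappa\rho}{\epsilon}\Big\rceil .
\]
Here $b$ plays the role of the word length. The positive constants $c,C$ may change between occurrences. They are universal unless we say otherwise.

\section{Algorithm and Guarantees}

The algorithm is a shifted block power method. It rests on the observation that a finished iterate needs few bits per entry, and only a sum in progress needs long words. We therefore compute each iterate one panel of rows at a time, and round a panel coarsely as soon as it is complete.

Let $[\,\cdot\,]_h$ denote stochastic rounding: each entry moves independently to an adjacent point of $h\mathbb Z$ in a way that preserves its mean. Grid points do not move. The constants $C_0,c_0,c_1,C_1$ are chosen in this order in the analysis. Put
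\[
\ell=\min\{p,C_0k\},\qquad g=\lceil k/b\rceil,\qquad m=\min\Big\{p,\Big\lfloor\frac{s}{C_1kb}\Big\rfloor\Big\},\qquad R=\lceil p/m\rceil .
\]
Split the coordinates into $R$ panels of size at most $m$, with coordinate projections $P_1,\dots,P_R$. Let $T$ be the least integer with $2^Tc_0\sqrt{k/p}\ge1/2$.

\begin{algorithm}[t]
\caption{Quantized Panel Power Method}\label{algo}
\begin{algorithmic}[1]
\STATE $Y_0\leftarrow$ a $p\times\ell$ matrix of independent random signs
\FOR{$\tau=0,\dots,T$}
\STATE $\delta\leftarrow c_1$ if $\tau<T$, and $\delta\leftarrow c_1\epsilon$ if $\tau=T$
\STATE $B\leftarrow g\lceil\kappa^2p/(g\delta^2)\rceil$;\quad $h\leftarrow\delta\lambda^2/\sqrt p$;\quad $Y_{\tau+1}\leftarrow0$
\STATE Let $Q_\tau\in\R^{p\times\ell}$ be orthonormal, with range containing that of $Y_\tau$
\FOR{$i=1,\dots,R$}
\STATE $D\leftarrow0$
\FOR{each of the next $B/g$ groups of $g$ samples}
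\STATE Replace each $\bx$ in the group by two independent copies $\bx',\bx''$ of $[\bx]_{\sqrt{1+\sigma^2}}$
\STATE $D\leftarrow\big[D+\frac1B\sum_{\text{group}}P_i(\bx'\bx''^\top-\sigma^2I)Q_\tau\big]_{h\sqrt{g/B}}$
\ENDFOR
\STATE $Y_{\tau+1}\leftarrow Y_{\tau+1}+[D]_h$
\ENDFOR
\ENDFOR
\STATE Output the top $k$ left singular vectors $\hat U$ of $Y_{T+1}$
\end{algorithmic}
\end{algorithm}

The matrix $Q_\tau$ is obtained from $Y_\tau$ by a fixed rule and is not stored. The state consists of $Y_\tau$, $Y_{\tau+1}$, $D$, and the roundings of at most $g-1$ samples. If it does not fit in $s$ bits, the algorithm fails. Rounding each sample twice keeps the update unbiased, as in \cite{zipml}.

\subsection{Rank-One Case}\label{sec:one}

We first state the result for a single unit spike and constant accuracy. It is a special case of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:one}
Let $k=\lambda=1$. Fix $\sigma>0$ and a sufficiently small $\epsilon>0$. There is $C=C(\sigma,\epsilon)$ such that, for large $p$ and $Cp\le s\le p\log p$,
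\[
n^*(s)=\Theta\Big(\frac{p^2\log^2p}{s}\Big).
\]
\end{theorem}

The algorithm shows where the two logarithms come from. The overlap with the spike starts at about $p^{-1/2}$ and must double about $\log p$ times. Each doubling needs $O(p)$ samples per panel, and there are about $(p\log p)/s$ panels. The theorem says that no one-pass method avoids either factor.

\subsection{General Rank-$k$ Case}\label{sec:k}

\begin{theorem}\label{thm:main}
Fix $\sigma_0,\lambda\in(0,1]$. There are $c,C$, depending only on $\sigma_0$ and $\lambda$, such that the following holds whenever $p\ge Ck$, $\epsilon\le c$ and $\sigma_0\le\sigma\le(p/k)^{1/80}$. If $s<c\,kp\log(1/\epsilon)$, then $n^*(s)=\infty$. If
\[
Ckp\log(1/\epsilon)\le s\le Ckp\log(p/k\epsilon),
\]
then, with implied constants depending only on $\sigma_0$ and $\lambda$,
\[
n^*(s)=\Theta\left(\sigma^4p\Big(\log\frac pk+\frac1{\epsilon^2}\Big)\cdot\frac{kp\log(p/k\epsilon)}{s}\right).
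\]
\end{theorem}

The upper bound is a consequence of the next theorem, which places no restriction on $\sigma$, $\lambda$ or $p/k$. Under the hypotheses of Theorem~\ref{thm:main}, we have $\kappa^2\asymp\sigma^4$ and $b\asymp\log(p/k\epsilon)$.

\begin{theorem}\label{thm:upper}
Let $k<p$, $\epsilon\le1/2$ and $s\ge Ck\big(p\log(2/\lambda\epsilon)+b\big)$. With probability at least $0.99$, Algorithm~\ref{algo} stays within $s$ bits and returns $\hat U$ with $\dist(U,\hat U)\le\epsilon$. The number of samples it reads is
\[
n\le C\kappa^2p\Big(\log\frac pk+\frac1{\epsilon^2}\Big)\max\Big\{1,\frac{kpb}{s}\Big\}.
\]
\end{theorem}

The proof has three ingredients: the quality of the start, the size of the noise in one round, and the size of the state. All three lemmas concern the algorithm run without the memory cap. They are proved in the appendix. Write $Y_{\tau+1}=AA^\top Q_\tau+N_\tau$.

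\begin{lemma}\label{lem:init}
For suitable $C_0$ and $c_0\le1/2$, we have $\sigma_k(U^\top Q_0)\ge c_0\sqrt{k/p}$ with probability at least $0.999$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Fix $\tau$ and $u\ge1$. Given the earlier rounds, with probability at least $1-e^{-u}$,
\[
\|N_\tau\|\le C\delta\lambda^2(1+u/p),\qquad\|U^\top N_\tau\|\le C\delta\lambda^2u\sqrt{k/p}.
\]
\end{lemma}

\begin{lemma}\label{lem:memory}
For suitable $C_1$ and $s$ as in Theorem~\ref{thm:upper}, the following holds with probability at least $0.998$: if $\|N_\tau\|\le1$ for all $\tau$, then the state always fits in $s$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A round reads $RB\le2R\kappa^2p/\delta^2$ samples. Since $R\le C\max\{1,kpb/s\}$ and $T\le C\log(2\rho)$, the bound on $n$ follows.

Let $\mu_\tau=\min\{2^\tau c_0\sqrt{k/p},1/2\}$. For $\tau<T$, apply Lemma~\ref{lem:noise} with $u=\tau+8$, which is at most $\min\{8\cdot2^\tau,Cp\}$. For $\tau=T$, apply it with $u=8$. If $c_1$ is small enough, then with probability at least $0.999$,
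\[
\|N_\tau\|\le\frac{\lambda^2}8\ \text{ and }\ \|U^\top N_\tau\|\le\frac{\lambda^2\mu_\tau}2\quad(\tau<T),\qquad\|N_T\|\le\frac{\epsilon\lambda^2}4 .
\]
Assume these bounds and the conclusions of Lemmas~\ref{lem:init} and~\ref{lem:memory}.

We show by induction that $\sigma_k(U^\top Q_\tau)\ge\mu_\tau$. Let $\tau<T$, and let $\bv$ be a unit vector in the $k$-dimensional row space of $U^\top Q_\tau$. Then
\[
\|U^\top Y_{\tau+1}\bv\|\ge\|\Lambda^2U^\top Q_\tau\bv\|-\|U^\top N_\tau\|\ge\frac{\lambda^2\mu_\tau}2,\qquad\|U_\perp^\top Y_{\tau+1}\bv\|\le\frac{\lambda^2}8 .
\]
So the range of $Q_{\tau+1}$ contains a $k$-dimensional space of vectors $\by$ with
\[
\frac{\|U^\top\by\|}{\|\by\|}\ge\frac{4\mu_\tau}{\sqrt{1+16\mu_\tau^2}}\ge\min\{2\mu_\tau,1/2\}=\mu_{\tau+1}.
\]
The Courant--Fischer theorem completes the induction.

Since $\mu_T=1/2$, we get $\sigma_k(Y_{T+1})\ge\lambda^2/2-\|N_T\|\ge\lambda^2/4$. Also $U_\perp^\top Y_{T+1}=U_\perp^\top N_T$. Hence $\|U_\perp^\top\hat U\|\le\|N_T\|/\sigma_k(Y_{T+1})\le\epsilon$.
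\end{proof}

\noindent{\bf Remark}: Our results address the noisy regime. Unlike the bound of \cite{mcj}, Theorem~\ref{thm:upper} does not improve as $\sigma\to0$, and the algorithm uses the value of $\sigma$ in its shift. We do not claim that the dependence on $\lambda$ is optimal, and we have not optimized the exponent $1/80$.

\subsection{Matching Lower Bounds}\label{sec:lower}

Both lower bounds hold even if the algorithm is promised that $A=U$, so that all singular values equal one. In this section, and in the proofs of its results, constants may depend on $\sigma_0$, and $\rho$ exceeds a large constant. The first bound is the cost of the search.

\begin{theorem}\label{thm:search}
Let $\sigma_0\le\sigma\le\rho^{1/80}$ and $kp\le s\le kp\sqrt\rho$. Let $A=U$ be a uniformly random orthonormal $p\times k$ matrix. Every $s$-bit algorithm that reads $n$ samples satisfies
\[
\frac1k\,\E\|\hat U^\top U\|_F^2\le\frac{C}{\log\rho}+\frac{C\,ns}{\sigma^4kp^2\log^2\rho}.
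\]
\end{theorem}

The second is the cost of accuracy. It is proved in Appendix~\ref{app:acc}.

\begin{theorem}\label{thm:acc}
Let $\sigma\ge\sigma_0$ and $\epsilon\le c$. Suppose an $s$-bit algorithm achieves error $\epsilon$ with probability at least $0.99$ for every $A=U$. Then $s\ge c\,kp\log(1/\epsilon)$, and
\[
n\ge\frac{c\,\sigma^4p}{\epsilon^2}\max\Big\{1,\frac{kp\log(\rho/\epsilon)}s\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound on $n$ remains. A successful algorithm has $\E\|\hat U^\top U\|_F^2\ge0.9k$. For $s\le kp\sqrt\rho$, Theorem~\ref{thm:search} then gives $ns\ge c\sigma^4kp^2\log^2\rho$. For larger $s$, the same inequality follows from $n\ge c\sigma^4p$. Combine it with Theorem~\ref{thm:acc}, using $\log\rho\,\log(\rho/\epsilon)\le\log^2\rho+\epsilon^{-2}\log(\rho/\epsilon)$.
\end{proof}

\subsubsection{Analysis}\label{sec:analysis}

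To prove Theorem~\ref{thm:search}, we track a $k\times k$ Fisher information matrix, which bounds the overlap attained in every direction. Recovery forces its log-determinant to grow by about $k\log\rho$. We show that one sample raises it by only about $s/(\sigma^4p^2\log\rho)$.

By averaging, we may fix the random tape. Dividing the samples by $\sigma$, we write $\bx=\sqrt\beta\,U\bz+\bw$, with $\bw$ standard Gaussian and $\beta=\sigma^{-2}$. Set
\begin{equation}\label{eq:params}
\eta=\rho^{-1/40},\qquad B=\lceil k\eta^{-7}\rceil,\qquad\nu_0=\lceil\eta^{-28}\rceil .
\end{equation}
Then $\eta\le\beta\le C$ and $\nu_0B\le4\eta^5p$. From here on, $B$ and $T$ no longer refer to Algorithm~\ref{algo}. Cut the stream into $T=\lceil n/B\rceil$ blocks of length $B$, freezing the state after time $n$.

We call a pair $(\bz,\bx)$ a \emph{labeled sample}. For the analysis only, let $\mathcal D_1,\mathcal D_2,\dots$ be extra blocks of $B$ labeled samples, independent of each other and of the stream given $U$. For a number $\nu<\nu_0$ chosen in Lemma~\ref{lem:pin}, let $\F_\tau$ be the $\sigma$-field generated by $\mathcal D_1,\dots,\mathcal D_\nu$ and $M_0,M_B,\dots,M_{\tau B}$.

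The \emph{score} of a labeled sample is the $p\times k$ matrix
\[
\Gamma=\sqrt\beta\,(\bx\bz^\top-U\bz\bx^\top U).
\]
It satisfies $\E[\Gamma\mid U]=0$ and $\E\|\Gamma\|_F^2\le Ckp$. Sum the scores over $\mathcal D_1,\dots,\mathcal D_\nu$ and the first $\tau$ blocks of the stream. Let $S_\tau$ be the conditional expectation of this sum given $(U,\F_\tau)$. Define
\[
J_\tau=\frac{\E[S_\tau^\top S_\tau\mid\F_\tau]}{(p-1)^2},\qquad K_\tau=(\eta I+J_\tau)^{-1},\qquad\bar U_\tau=\E[U\mid\F_\tau].
\]
Given $(U,\F_\tau)$, the next block is independent of all earlier samples and determines $M_{(\tau+1)B}$. Therefore
\begin{equation}\label{eq:mart}
S_{\tau+1}=S_\tau+\Delta_\tau,\qquad\Delta_\tau=\E\Big[\sum_{\text{block }\tau+1}\Gamma\ \Big|\ U,\F_{\tau+1}\Big],\qquad\E[\Delta_\tau\mid U,\F_\tau]=0 .
\end{equation}

We again collect three lemmas and prove them in the appendix. The first says that $J_\tau$ controls the overlap.

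\begin{lemma}\label{lem:stein}
We have $\bar U_\tau^\top\bar U_\tau\preceq J_\tau$. Moreover, every $\F_\tau$-measurable orthonormal $\hat U\in\R^{p\times k}$ satisfies $\E[U^\top\hat U\hat U^\top U\mid\F_\tau]\preceq(2k/p)I+J_\tau$.
\end{lemma}

The second says that, thanks to the extra blocks, the labels of a new block are essentially predictable only through $\bar U_\tau$.

\begin{lemma}\label{lem:pin}
There are $\nu<\nu_0$ and numbers $e_\tau\ge0$, with $\frac1T\sum_{\tau<T}e_\tau\le\eta^{28}$, for which the following holds. Let the rows of $Z\in\R^{B\times k}$ and $X\in\R^{B\times p}$ be the labels and samples of block $\tau+1$. On an extension of the probability space,
\[
Z=\sqrt\beta\,X\Psi+G+\Xi,\qquad\Psi=(I+\beta\bar U_\tau\bar U_\tau^\top)^{-1}\bar U_\tau .
\]
Given $(\F_\tau,X)$, the matrix $G$ is centered Gaussian with covariance at most the identity. The remainder satisfies $\E\|\Xi\|_F^2\le CBk\sqrt{e_\tau}$ and $\E\|\Xi\|_F^4\le C(Bk)^2$.
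\end{lemma}

The third is the main estimate. It gains the weight $K_\tau$ and the factor $1/\log\rho$ at the same time.

\begin{lemma}\label{lem:block}
For every $\tau<T$,
\[
\E\|\Delta_\tau K_\tau^{1/2}\|_F^2\le\frac{C\beta^2Bs}{\log\rho}+CBkp\,\big(\eta^3+\eta^{-4}e_\tau^{1/4}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Let $\Phi_\tau=\E\log\det(I+J_\tau/\eta)$. Initially,
\[
\Phi_0\le\frac{\E\tr J_0}{\eta}\le\frac{C\nu_0Bkp}{\eta p^2}\le Ck .
\]
Concavity of $\log\det$ and \eqref{eq:mart} give
\[
\Phi_{\tau+1}-\Phi_\tau\le\E\tr\big(K_\tau(J_{\tau+1}-J_\tau)\big)=\frac{\E\|\Delta_\tau K_\tau^{1/2}\|_F^2}{(p-1)^2}.
\]
Sum over $\tau$ and apply Lemma~\ref{lem:block}. By Jensen's inequality, the average of $e_\tau^{1/4}$ is at most $\eta^7$. Also $kp\,\eta^3\le s\beta^2\eta\le C\beta^2s/\log\rho$. Hence
\begin{equation}\label{eq:phi}
\Phi_T\le Ck+\frac{C\beta^2(n+B)s}{p^2\log\rho}\le Ck+\frac{C\beta^2ns}{p^2\log\rho},
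\end{equation}
where the last step uses $Bs/p^2\le2k\eta^{13}$.

The output $\hat U$ is $\F_T$-measurable. Let $O=\E[U^\top\hat U\hat U^\top U\mid\F_T]$, so that $0\preceq O\preceq I$. Since $2k/p\le\eta$, Lemma~\ref{lem:stein} gives $I+O/\eta\preceq2(I+J_T/\eta)$. For $y\in[0,1]$, concavity gives $\log(1+y/\eta)\ge y\log(1/\eta)$. Therefore
\[
\Phi_T\ge\E\|\hat U^\top U\|_F^2\,\log(1/\eta)-k\log2 .
\]
Comparing with \eqref{eq:phi} proves the theorem.
\end{proof}

\appendix

\section{Preliminaries}

We use the following known facts.
\begin{itemize}
\item[(F1)] \cite[Corollary 5.35, Theorem 5.39]{ver} An $a\times a'$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt{a'}+u$ with probability at least $1-e^{-u^2/2}$. If an $a\times a'$ matrix has independent isotropic rows of sub-Gaussian norm $O(1)$, then its $a'$ singular values lie within $C\sqrt{a'}+u$ of $\sqrt a$ with probability at least $1-2e^{-cu^2}$.
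\item[(F2)] \cite[Proposition 5.16]{ver} Consider independent centered variables with sub-exponential norms at most $a_j$. With probability at least $1-2e^{-y}$, their sum has absolute value at most $C\big((y\sum_ja_j^2)^{1/2}+y\max_ja_j\big)$.
\item[(F3)] \cite{gross} If $\mu$ has a smooth positive density, then $\KL(\mu\,\|\,\gamma)\le\frac12\E_\mu\|\nabla\log(d\mu/d\gamma)\|^2$.
\item[(F4)] \cite{tal} Let $\gamma'$ be Gaussian with covariance at most the identity. Any law $\mu$ can be coupled with $\gamma'$ at mean squared distance at most $2\,\KL(\mu\,\|\,\gamma')$. In particular, the mean of $\mu$ has squared norm at most $2\,\KL(\mu\,\|\,\gamma)$.
\end{itemize}

The next two lemmas are used in both lower bounds. The first is the only place where the size of the state enters the bounds on $n$.

\begin{lemma}\label{lem:entropy}
Let $X=(\bx_1,\dots,\bx_B)$ be random vectors, let $\mathcal G$ be a $\sigma$-field, and let $M$ take at most $2^s$ values. Then
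\[
\sum_{j=1}^B\E\big\|\E[\bx_j\mid\mathcal G,M,\bx_{<j}]\big\|^2\le2s+2\,\E\,\KL\big(\law(X\mid\mathcal G)\,\|\,\gamma\big).
\]
\end{lemma}
\begin{proof}
Conditioning also on $M$ increases the expected divergence by the mutual information $I(X;M\mid\mathcal G)\le s$. Expand the resulting divergence by the chain rule, and apply (F4) to each term.
\end{proof}

For integers $t$ and $1\le L\le B$, define the set of indices
\[
\mathcal I(t,L)=(t-2L,\,t-L]\cap\{1,\dots,B\}.
\]
For fixed $t$, these sets are \emph{disjoint} as $L$ ranges over powers of two.

\begin{lemma}\label{lem:window}
Let $\xi_1,\dots,\xi_B$ be independent, let $M_0$ be constant, and let $M_j=f_j(M_{j-1},\xi_j)$. Put $M_t=M_0$ for $t<0$ and $M_t=M_B$ for $t>B$. Let $\Gamma_j$ be a centered, square-integrable matrix function of $\xi_j$, and let
\[
V_{t,L}=\E\Big[\sum_{j\in\mathcal I(t,L)}\Gamma_j\ \Big|\ M_{t-2L},M_t\Big].
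\]
Then, for every $1\le L\le B$,
\[
\E\Big\|\E\Big[\sum_{j=1}^B\Gamma_j\ \Big|\ M_B\Big]\Big\|_F^2\le\frac2L\sum_{t=1}^{3B}\E\|V_{t,L}\|_F^2 .
\]
\end{lemma}
\begin{proof}
Fix a residue $a$ modulo $2L$. Let $\mathcal G_a$ be generated by all $M_t$ with $t\equiv a$; it determines $M_B$. For $t\equiv a$, the Markov property shows that $V_{t,L}$ is also the conditional expectation of $\sum_{j\in\mathcal I(t,L)}\Gamma_j$ given $\mathcal G_a$. That sum is centered and independent of the states up to time $t-2L$. So the $V_{t,L}$ with $t\equiv a$ are martingale differences, and
\[
\E\Big\|\E\Big[\sum_{t\equiv a}\sum_{j\in\mathcal I(t,L)}\Gamma_j\ \Big|\ M_B\Big]\Big\|_F^2\le\E\Big\|\sum_{t\equiv a}V_{t,L}\Big\|_F^2=\sum_{t\equiv a}\E\|V_{t,L}\|_F^2 .
\]
Each $j$ lies in $\mathcal I(t,L)$ for exactly $L$ values of $t$, all in $[1,3B]$. Thus $\sum_j\Gamma_j$ is $1/L$ times the total of the double sums over the $2L$ residues. Cauchy--Schwarz gives the factor $2L/L^2$.
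\end{proof}

\section{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

Divide the samples by $\sigma$, and put $\beta=\sigma^{-2}$ and $q=k(p-k)$. For $\Theta\in\R^{(p-k)\times k}$, let
\[
U=\begin{pmatrix}I\\\Theta\end{pmatrix}(I+\Theta^\top\Theta)^{-1/2},\qquad U_\perp=\begin{pmatrix}-\Theta^\top\\I\end{pmatrix}(I+\Theta\Theta^\top)^{-1/2}.
\]
If $U'$ corresponds to $\Theta'$, then
\begin{equation}\label{eq:chart}
U_\perp^\top U'=(I+\Theta\Theta^\top)^{-1/2}(\Theta'-\Theta)(I+\Theta'^\top\Theta')^{-1/2}.
\end{equation}
Give $\Theta$ independent $\mathcal N(0,a^2)$ entries, where $3a\sqrt{p-k}\le1$. Fix a tape on which the algorithm succeeds with probability at least $0.99$ under this prior. Call $\Theta$ \emph{good} for the output $\hat U$ if $\|\Theta\|\le1$ and $\dist(U,\hat U)\le\epsilon$. By (F1), this has probability at least $0.98$. By \eqref{eq:chart}, two matrices that are good for the same output satisfy $\|\Theta-\Theta'\|\le4\epsilon$, and hence $\|\Theta-\Theta'\|_F\le4\epsilon\sqrt k$.

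\emph{Memory.} Take $3a\sqrt{p-k}=1$. Bounding the density by its maximum, a Frobenius ball of radius $4\epsilon\sqrt k$ has prior mass at most $(C\epsilon)^q$. So $2^s(C\epsilon)^q\ge0.98$. For small $\epsilon$, this gives both $s\ge c\,kp\log(1/\epsilon)$ and $s\ge p$.

\emph{Success requires Fisher information.} Now take $a^2=100\epsilon^2/(p-k)$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $M_n$. Both are good with probability at least $0.96$. Since $\E\|\Theta\|_F^4=a^4q(q+2)$ and $q\ge20$,
\[
\E\|\Theta-\Theta'\|_F^2\le16\epsilon^2k+4\sqrt{0.04\,\E\|\Theta\|_F^4}\le(0.16+0.84)\,a^2q .
\]
The left side equals $2a^2q-2\E\|\E[\Theta\mid M_n]\|_F^2$. Hence $\E\|\E[\Theta\mid M_n]\|_F^2\ge a^2q/2$.

Given $\Theta$, the vectors $\bg_j=U_\perp^\top\bx_j$ and $\by_j=U^\top\bx_j/\sqrt{1+\beta}$ are independent standard Gaussians. Up to terms free of $\Theta$, the log-likelihood is $\frac{\beta}{2(1+\beta)}\sum_j\|U^\top\bx_j\|^2$. By \eqref{eq:chart}, its gradient in $\Theta$ is
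\[
S=\frac{\beta}{\sqrt{1+\beta}}(I+\Theta\Theta^\top)^{-1/2}\Big(\sum_j\bg_j\by_j^\top\Big)(I+\Theta^\top\Theta)^{-1/2}.
\]
Gaussian integration by parts gives $\E[\Theta\mid M_n]=a^2\E[S\mid M_n]$. By Jensen's inequality,
\begin{equation}\label{eq:fisher}
\mathcal J:=\E\Big\|\E\Big[\sum_j\bg_j\by_j^\top\ \Big|\ \Theta,M_n\Big]\Big\|_F^2\ge\frac{q}{2a^2\beta^2}\ge\frac{c\,\sigma^4kp^2}{\epsilon^2}.
\end{equation}
Since $\mathcal J\le nq$, we get $n\ge c\sigma^4p/\epsilon^2$. In particular, $[k,n]$ contains at least $c\log(\rho/\epsilon)$ powers of two.

\emph{Memory limits Fisher information.} Apply Lemma~\ref{lem:window} given $\Theta$, with $B=n$ and $\Gamma_j=\bg_j\by_j^\top$. Let $Y$ have rows $\by_j$. For fixed $t$, let $\bar G$ have rows $\E[\bg_j\mid\Theta,Y,M_t,\bg_{<j}]$, and let $d_{t,j}$ be the second moment of row $j$. Lemma~\ref{lem:entropy} gives $\sum_jd_{t,j}\le2s$.

Let $L\ge k$, and use the subscript $\mathcal I=\mathcal I(t,L)$ to select rows. Then $V_{t,L}$ is a conditional expectation of $\bar G_{\mathcal I}^\top Y_{\mathcal I}$. By (F1), $\|Y_{\mathcal I}\|\le3\sqrt L$ except with probability $e^{-L/2}$. Also $\E[\|\bar G_{\mathcal I}\|_F^2\mid Y]\le Lp$. Therefore
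\[
\E\|V_{t,L}\|_F^2\le9L\sum_{j\in\mathcal I}d_{t,j}+CL^2pe^{-L/4}\le9L\sum_{j\in\mathcal I}d_{t,j}+Cp .
\]
Sum the conclusion of Lemma~\ref{lem:window} over the powers of two in $[k,n]$. By disjointness of the sets $\mathcal I(t,L)$, we obtain $\mathcal J\log(\rho/\epsilon)\le Cn(s+p)\le Cns$. Together with \eqref{eq:fisher}, this proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:init}}

If $\ell=p$, then $\sigma_k(U^\top Q_0)=1$. Otherwise $Y_0^\top U$ has $C_0k$ independent isotropic sub-Gaussian rows in $\R^k$. For large $C_0$, (F1) gives $\sigma_k(U^\top Y_0)\ge\sqrt\ell/2$ and $\|Y_0\|\le C\sqrt p$ with probability at least $0.999$. Since $U^\top Y_0=(U^\top Q_0)(Q_0^\top Y_0)$, we have $\sigma_k(U^\top Q_0)\ge\sigma_k(U^\top Y_0)/\|Y_0\|$. \qed

\section{Proof of Lemma~\ref{lem:noise}}

Fix unit vectors $\ba\in\R^p$ and $\bv\in\R^\ell$. Then $\ba^\top N_\tau\bv$ is the sum of a sampling error and a rounding error.

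The rounded samples have sub-Gaussian norm at most $C\sqrt{1+\sigma^2}$, and $\E\,\bx'\bx''^\top=AA^\top+\sigma^2I$. So the sampling error is a sum of independent centered terms. Panel $i$ contributes $B$ terms, each of sub-exponential norm at most $C(1+\sigma^2)\|P_i\ba\|/B$. We apply (F2), using $\sum_i\|P_i\ba\|^2=1$ and $B\ge\kappa^2p/\delta^2$.

Each entry of $Y_{\tau+1}$ is rounded $B/g$ times at spacing $h\sqrt{g/B}$ and once at spacing $h$. So the rounding error is a martingale, and the squared ranges of its increments sum to at most $2h^2=2\delta^2\lambda^4/p$. We apply the Azuma--Hoeffding inequality. Together, the two bounds give, for every $y>0$,
\[
\Pr\Big(|\ba^\top N_\tau\bv|>C\delta\lambda^2\big(\sqrt{y/p}+y/p\big)\Big)\le4e^{-y}.
\]

The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. For $N_\tau$ there are at most $9^{p+\ell}$ pairs of net points, and we take $y=Cp+u$. For $U^\top N_\tau$ there are at most $9^{k+\ell}$ pairs, and we take $y=Cku$. A union bound finishes the proof. \qed

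\section{Proof of Lemma~\ref{lem:memory}}

By comparing volumes, $\mathbb Z^d$ has at most $(Ca)^d$ points of norm at most $a\sqrt d$, for $a\ge1$. Such a point can therefore be stored in $O(d\log(2a))$ bits. We apply this to each part of the state, measured in units of its grid spacing. We may assume $s\ge C_1k(p+b)$, so that $m\ge1$ and $p/m\le2b$. Also $T\le Cb$.

{\bf (a)} \emph{Iterates.} The matrix $Y_0$ takes $p\ell$ bits. If $\|N_\tau\|\le1$, then
\[
\|Y_{\tau+1}\|_F\le2\sqrt\ell=h\cdot\frac{2}{\delta\lambda^2}\sqrt{p\ell}.
\]
The same bound holds while $Y_{\tau+1}$ is partly filled. So the iterates take $O(kp\log(2/\lambda\epsilon))$ bits.

{\bf (b)} \emph{Rounded samples.} We have $n\le Cp\,2^{Cb}$. By (F1) and a union bound, with probability at least $0.999$ all rounded samples have norm at most $C2^b\sqrt{(1+\sigma^2)p}$. Each then takes $O(pb)$ bits. Since $g-1<k/b$, the total is $O(kp)$.

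{\bf (c)} \emph{Accumulator.} After $j$ groups, $D$ equals $(jg/B)P_iAA^\top Q_\tau$ plus a martingale. Each entry of the martingale has final variance at most $C(1+\sigma^2)^2/B+h^2\le C/p$. Apply Doob's inequality and a union bound over the $R(T+1)\le Cb^2$ panels processed. With probability at least $0.999$, we have $\|D\|_F\le Cb\sqrt\ell$ at all times. The matrix $D$ is supported on at most $m\ell$ known positions, and
\[
\frac{Cb\sqrt\ell}{h\sqrt{g/B}\,\sqrt{m\ell}}=\frac{Cb}{\delta\lambda^2}\sqrt{\frac pm\cdot\frac Bg}\le\frac{Cb^2\kappa\sqrt\rho}{\delta^2\lambda^2}\le2^{Cb}.
\]
So $D$ takes $O(m\ell b)$ bits, which is at most $s/2$ if $C_1$ is large. The hypothesis on $s$ makes (a) and (b) fit in the other half. \qed

\section{Proof of Lemma~\ref{lem:stein}}

Let $\mathcal X$ be the collection of labeled samples that enter $S_\tau$, and let $F=\sqrt\beta\sum\bx\bz^\top$, summed over $\mathcal X$. The sum of their scores is $F-UF^\top U$. Since $\|U\bz\|=\|\bz\|$, the law of $U$ given $\mathcal X$ has density proportional to $e^{\ip FU}$ with respect to the uniform law. The uniform law is invariant under $U\mapsto e^{y\Omega}U$ for skew-symmetric $\Omega$. Differentiating at $y=0$ gives, for smooth $\varphi$,
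\[
\E\big[\ip{\nabla\varphi(U)+\varphi(U)F}{\Omega U}\ \big|\ \mathcal X\big]=0 .
\]
Fix unit vectors $\ba\in\R^p$ and $\bv\in\R^k$, and a smooth function $\psi$. Take $\Omega_i=\ba\be_i^\top-\be_i\ba^\top$ and $\varphi_i=\psi\cdot\be_i^\top U\bv$, where $\be_i$ is the $i$-th coordinate vector. We have
\[
\sum_i\be_i^\top\Omega_iU\bv=-(p-1)\,\ba^\top U\bv,\qquad\sum_i(\be_i^\top U\bv)\,\Omega_iU=\ba\bv^\top-U\bv\ba^\top U .
\]
Also $\ip F{\ba\bv^\top-U\bv\ba^\top U}=\ba^\top(F-UF^\top U)\bv$. Sum over $i$ and condition on $\F_\tau$, which is determined by $\mathcal X$. This gives
\[
(p-1)\,\E[\psi\,\ba^\top U\bv\mid\F_\tau]=\E\big[\ip{\nabla\psi}{\ba\bv^\top-U\bv\ba^\top U}+\psi\,\ba^\top S_\tau\bv\ \big|\ \F_\tau\big].
\]
With $\psi=1$ we get $(p-1)\bar U_\tau=\E[S_\tau\mid\F_\tau]$. The first claim follows by Jensen's inequality. With $\psi=\ba^\top U\bv$ we get
\[
p\,\E[(\ba^\top U\bv)^2\mid\F_\tau]=1+\E[(\ba^\top U\bv)(\ba^\top S_\tau\bv)\mid\F_\tau].
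\]
By continuity, this holds almost surely for all unit $\ba,\bv$ at once. Sum over the columns $\ba$ of $\hat U$, and put $y=\E[\|\hat U^\top U\bv\|^2\mid\F_\tau]$. Cauchy--Schwarz gives $y\le k/p+\sqrt{y\,\bv^\top J_\tau\bv}$. Hence $y\le2k/p+\bv^\top J_\tau\bv$. \qed

\section{Proof of Lemma~\ref{lem:pin}}

We choose $\nu$ by a pinning argument in the style of \cite{mont}. Let $\bar U_{\tau,\nu}$ be the conditional mean of $U$ given $M_0,M_B,\dots,M_{\tau B}$ and $\mathcal D_1,\dots,\mathcal D_\nu$. It is a martingale in $\nu$, and $\|U\|_F^2=k$. So the numbers $e_{\tau,\nu}=k^{-1}\E\|\bar U_{\tau,\nu+1}-\bar U_{\tau,\nu}\|_F^2$ satisfy $\sum_\nu e_{\tau,\nu}\le1$. Choose $\nu<\nu_0$ with $\frac1T\sum_{\tau<T}e_{\tau,\nu}\le1/\nu_0$, and put $e_\tau=e_{\tau,\nu}$.

Fix $\tau$, and write $\F=\F_\tau$ and $\bar U=\bar U_\tau$. Let $\tilde U=\E[U\mid\F,Z,X]-\bar U$. Given $(U,\F)$, the block $(Z,X)$ has the same law as $\mathcal D_{\nu+1}$. Hence $\E\|\tilde U\|_F^2=ke_\tau$. Also $\|\tilde U\|_F\le2\sqrt k$.

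Given $\F$, let $\pi$ be the law of $(Z,\sqrt\beta Z\bar U^\top+W)$, where $Z$ and $W$ are independent standard Gaussian matrices. Under the true law, $Z$ has the same marginal, and
\[
X-\sqrt\beta Z\bar U^\top=\sqrt\beta Z(U-\bar U)^\top+W .
\]
Given $(\F,Z)$, the right side is a standard Gaussian plus an independent bounded shift. The gradient of its log-density relative to $\gamma$ is the posterior mean of the shift, namely $\sqrt\beta Z\tilde U^\top$. By (F3),
\[
\E\,\KL\big(\law(Z,X\mid\F)\,\|\,\pi\big)\le\frac\beta2\,\E\|Z\|^2\|\tilde U\|_F^2\le\beta\sqrt k\,\big(\E\|Z\|^4\big)^{1/2}\sqrt{ke_\tau}\le CBk\sqrt{e_\tau}.
\]
By the chain rule, the same bound holds for the expected divergence between the two conditional laws of $Z$ given $X$. Under $\pi$, that conditional law is Gaussian with mean $\sqrt\beta X\Psi$. Its rows are independent, with covariance $(I+\beta\bar U^\top\bar U)^{-1}\preceq I$. Applying (F4) given $(\F,X)$ produces $G$ and $\Xi$ with the stated second moment.

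Finally, $\Psi$ is $\F$-measurable, has $k$ columns, and satisfies $\|\Psi\|\le1$. So each of $\|Z\|_F$, $\|X\Psi\|_F$ and $\|G\|_F$ has fourth moment at most $C(Bk)^2$. The same then holds for $\|\Xi\|_F$. \qed

\section{Proof of Lemma~\ref{lem:block}}

Drop the index $\tau$ and count time from the start of the block. Let $Z$ and $X=\sqrt\beta ZU^\top+W$ be its labels and samples. Extend the states $M_t$ to all integers $t$ as in Lemma~\ref{lem:window}. They are functions of $(\F,X)$. Let $\mathcal L$ be the set of powers of two in $[k\eta^{-6},B]$. By \eqref{eq:params}, $|\mathcal L|\ge c\log\rho$, and every $L\in\mathcal L$ satisfies
\begin{equation}\label{eq:scales}
k/L\le\eta^6,\qquad B/L\le2/\eta,\qquad L/p\le2\eta^{33}.
\end{equation}

Fix $t$ and $L\in\mathcal L$, and use the subscript $\mathcal I=\mathcal I(t,L)$ to select rows. The sum of the scores over $\mathcal I$ is $\Gamma_{\mathcal I}=\sqrt\beta\,(X_{\mathcal I}^\top Z_{\mathcal I}-UZ_{\mathcal I}^\top X_{\mathcal I}U)$. Define
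\[
V=\E[\Gamma_{\mathcal I}\mid U,\F,M_{t-2L},M_t],\qquad\mathcal E_{t,L}=\E\|VK^{1/2}\|_F^2,\qquad H=Z_{\mathcal I}KV^\top .
\]
By (F1) and Jensen's inequality, the following bounds hold in every fixed moment norm:
\begin{equation}\label{eq:moments}
\|Z_{\mathcal I}\|,\ \|X_{\mathcal I}U\|\le C\sqrt L,\qquad\|X_{\mathcal I}\|\le C\sqrt p,\qquad\|V\|\le C\sqrt{Lp}.
\end{equation}
Also $\|K\|\le1/\eta$. We have $\mathcal E_{t,L}=\E\ip{VK}{\Gamma_{\mathcal I}}$. The second term of $\Gamma_{\mathcal I}$ contributes at most $Ck\eta^{-1}L\sqrt{Lp}$ to this expectation. So, by \eqref{eq:scales},
\begin{equation}\label{eq:dual}
\mathcal E_{t,L}\le\sqrt\beta\,\E\ip H{X_{\mathcal I}}+CLkp\,\eta^3 .
\end{equation}
We will replace $H$ by an average over copies drawn from the posterior. The average has the same correlation with $X$ and a smaller norm, and the copies reveal little about $X$.

\medskip\noindent{\bf (a)} \emph{Posterior copies.} Let $\theta=(U,Z)$ and $r=\lceil\eta^{-6}\rceil$. Given $(\F,X)$, draw $\theta^1,\dots,\theta^r$ independently from the conditional law of $\theta$. The same copies serve for all $t$ and $L$. Let $\mathcal G$ be generated by $\F$ and the copies. Their conditional independence gives $I(X;\theta^1,\dots,\theta^r\mid\F)\le r\,I(X;\theta\mid\F)$. Hence
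\begin{align*}
\E\,\KL\big(\law(X\mid\mathcal G)\,\|\,\gamma\big)&\le\E\,\KL\big(\law(X\mid\F)\,\|\,\gamma\big)+r\,I(X;\theta\mid\F)\\
&\le r\,\E\,\KL\big(\law(X\mid\F,\theta)\,\|\,\gamma\big)=r\beta Bk/2\le Ckp .
\end{align*}
Put $d_{t,j}=\E\|\E[\bx_j\mid\mathcal G,M_t,\bx_{<j}]\|^2$, which does not depend on $L$. Since $s\ge kp$, Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:budget}
\sum_{j=1}^Bd_{t,j}\le Cs\qquad\text{for every }t .
\end{equation}

The matrix $H$ is a function of $(\theta,\F,M_{t-2L},M_t)$. Let $\bar H$ be the average of this function over $\theta^1,\dots,\theta^r$. Each $(\theta^i,\F,X)$ has the law of $(\theta,\F,X)$. For every $j\in\mathcal I$, the matrix $\bar H$ is determined by $(\mathcal G,M_t,\bx_{<j})$. Writing $d_{\mathcal I}=\sum_{j\in\mathcal I}d_{t,j}$, we obtain
\begin{equation}\label{eq:cs}
\E\ip H{X_{\mathcal I}}=\E\ip{\bar H}{X_{\mathcal I}}\le\big(d_{\mathcal I}\,\E\|\bar H\|_F^2\big)^{1/2}.
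\end{equation}
Write $\E'$ for expectation given $(\F,X)$. By \eqref{eq:moments}, $\E\|H\|_F^2\le CL^2kp\,\eta^{-2}$. Therefore
\begin{equation}\label{eq:var}
\E\|\bar H\|_F^2\le\E\|\E'H\|_F^2+\frac1r\,\E\|H\|_F^2\le\E\|\E'H\|_F^2+CL^2kp\,\eta^4 .
\end{equation}

\medskip\noindent{\bf (b)} \emph{The posterior mean of $H$.} Lemma~\ref{lem:pin} splits $H$ into three terms:
\[
H_1=\sqrt\beta X_{\mathcal I}\Psi KV^\top,\qquad H_2=G_{\mathcal I}KV^\top,\qquad H_3=\Xi_{\mathcal I}KV^\top .
\]

For $H_1$, Lemma~\ref{lem:stein} gives $\bar U^\top\bar U\preceq J\preceq K^{-1}$. So $\|\Psi K^{1/2}\|\le\|\bar UK^{1/2}\|\le1$. Put
\[
\chi=\|X_{\mathcal I}\Psi K^{1/2}\|\le\sqrt\beta\,\|Z_{\mathcal I}\|+\|W_{\mathcal I}\Psi K^{1/2}\| .
\]
The $p\times k$ matrix $\Psi K^{1/2}$ is independent of $W$. By (F1), $\chi\le C\sqrt L$ in every fixed moment norm, and also outside an event of probability $2e^{-L/2}$. On that event we use H\"older's inequality and \eqref{eq:moments}. Since $L\ge\eta^{-6}$,
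\begin{align*}
\E\|\E'H_1\|_F^2\le\beta\,\E\big[\chi^2\|VK^{1/2}\|_F^2\big]&\le C\beta L\,\mathcal E_{t,L}+CL^2kp\,\eta^{-1}e^{-L/4}\\
&\le C\beta L\,\mathcal E_{t,L}+CL^2kp\,\eta^4 .
\end{align*}

For $H_2$, each column $\bg$ of $G_{\mathcal I}$ satisfies $\E'\bg\bg^\top\preceq I$. Thus $\|\E'[f\bg]\|^2\le\E'f^2$ for every scalar random variable $f$. Column $i$ of $\E'H_2$ is a sum of $k$ such vectors, in which $f$ runs over the entries of row $i$ of $VK$. So, by \eqref{eq:scales} and \eqref{eq:moments},
\[
\E\|\E'H_2\|_F^2\le k\,\E\|VK\|_F^2\le Ck^2Lp\,\eta^{-2}\le CL^2kp\,\eta^4 .
\]

For $H_3$, H\"older's inequality and Lemma~\ref{lem:pin} give
\begin{align*}
\E\|\E'H_3\|_F^2&\le\eta^{-2}\big(\E\|\Xi\|_F^2\big)^{1/2}\big(\E\|\Xi\|_F^4\big)^{1/4}\big(\E\|V\|^8\big)^{1/4}\\
&\le C\eta^{-2}Bk\,e_\tau^{1/4}Lp\le CL^2kp\,\eta^{-3}e_\tau^{1/4}.
\end{align*}
Put $\zeta=\eta^4+\eta^{-3}e_\tau^{1/4}$. The three bounds and \eqref{eq:var} yield
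\begin{equation}\label{eq:hbar}
\E\|\bar H\|_F^2\le C\beta L\,\mathcal E_{t,L}+CL^2kp\,\zeta .
\end{equation}

\medskip\noindent{\bf (c)} \emph{Summing over time scales.} Combine \eqref{eq:dual}, \eqref{eq:cs} and \eqref{eq:hbar}, and use the arithmetic--geometric mean inequality:
\begin{align*}
\mathcal E_{t,L}&\le C\beta\sqrt{L\,d_{\mathcal I}\,\mathcal E_{t,L}}+CL\sqrt{\beta\,d_{\mathcal I}\,kp\,\zeta}+CLkp\,\eta^3\\
&\le\tfrac12\mathcal E_{t,L}+C\beta^2L\,d_{\mathcal I}+CLkp\,(\zeta/\beta+\eta^3).
\end{align*}
Since $\beta\ge\eta$, this gives $\mathcal E_{t,L}\le C\beta^2L\,d_{\mathcal I}+CLkp\,\zeta/\eta$.

Now apply Lemma~\ref{lem:window} given $(U,\F)$, to the scores multiplied on the right by $K^{1/2}$. For every $L\in\mathcal L$,
\[
\E\|\Delta K^{1/2}\|_F^2\le\frac2L\sum_{t=1}^{3B}\mathcal E_{t,L}\le C\beta^2\sum_{t=1}^{3B}\sum_{j\in\mathcal I(t,L)}d_{t,j}+CBkp\,\zeta/\eta .
\]
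Average over $L\in\mathcal L$. For each $t$ the sets $\mathcal I(t,L)$ are disjoint, so \eqref{eq:budget} bounds the averaged double sum by $CBs/|\mathcal L|\le CBs/\log\rho$. Since $\zeta/\eta=\eta^3+\eta^{-4}e_\tau^{1/4}$, the lemma follows. \qed

\end{document}
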